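# Topology Trivialization below the Kac–Rice Threshold in Multiscale Gaussian Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean number of stationary points of a mixed spherical spin glass in a Gaussian magnetic field depends only on the dimension $N$ and on one parameter $B$, and is exponentially large for $B>0$. We show that this does not determine whether a typical landscape is trivial, once the mixture may depend on $N$. For every finite mixture, the probability of more than two stationary points is at most $C\sqrt{aN\log N}/\sigma$. Here $\sigma$ is the field strength and $a$ is the largest contribution of one octave of length scales to the variance of the Hessian. A lower bound for one family of mixtures shows that this is sharp up to the factor $\sqrt{\log N}$.

In particular, take the weights $p^{-3}$ for $2\le p\le D$, let $N,D\to\infty$, and tune the field to keep $B\in(0,1)$ fixed. All mean counts are then independent of $D$. Yet with probability tending to one there are exactly two stationary points if $\log D\gg N\log N$, and at least two minima if $\log D\ll N$. The upper bound has a counterpart for band-limited stationary isotropic fields in a parabolic well.

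## 1. Introduction

Much of what is known about high-dimensional random landscapes comes from the mean number of their stationary points. For Gaussian fields with enough symmetry, the Kac–Rice formula reduces this mean to a problem about the Gaussian Orthogonal Ensemble (GOE) [9, 4, 3]. As a magnetic field or a confinement grows, the mean drops from an exponentially large value to the smallest value that topology allows. This "topology trivialization" [11] was analysed for isotropic fields on the sphere by Fyodorov [10], who found that a single parameter $B$ controls all the mean counts and that the transition occurs at $B=0$.

The purpose of this paper is to determine how far such statements about means can be turned into statements about typical samples. For fixed $B<0$, Markov's inequality shows that a typical landscape is trivial. For every $B>0$ we construct isotropic Gaussian fields that are also trivial with high probability, although their mean counts are exponentially large. Their roughness is spread thinly over many length scales. Section 2 proves a general trivialization criterion that covers them. Section 3 proves a lower bound for a natural family, showing that about $N$ scales are needed there. Section 4 treats parabolic confinement.

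Some comments on earlier work are in order. For a fixed mixture, Belius, Černý, Nakajima and Schmidt [6] proved triviality above the Kac–Rice threshold and conjectured that the threshold is sharp, in agreement with the replica calculation of [16]. Huang and Sellke [12] asked whether the regime of typical triviality can be strictly larger than the one given by the mean. As evidence against this, they pointed to exponentially many *approximate* stationary points below the threshold, again for fixed mixtures. We show that the regime can be much larger when the mixture depends on $N$. This does not bear on the conjecture for fixed mixtures. We know of no earlier isotropic Gaussian example in which the two thresholds differ.

The mechanism has precursors in low dimension. Almost every level set of the Takagi function is finite [8], although the mean cardinality is infinite [13]; see also [2]. In cosmology, the Hessian is followed as a random walk in the smoothing scale, and Stücker, Busch and White [17] used this walk, weighted by the determinant, as a heuristic model of single-stream regions in three dimensions. Our use of the trace of an inverse matrix as a barrier is borrowed from Batson, Spielman and Srivastava [5]. The main work here is to control the whole landscape with nearly optimal dependence on the dimension.

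### 1.1 The Kac–Rice prediction and the main results

Let $N\ge2$ and $n=N-1$, and let $S$ be the unit sphere of $\mathbb R^N$. We consider

$$f(x)=\sigma\,h\cdot x+V(x),\qquad V=\sum_{p=2}^D\sqrt{c_p}\,V_p,\qquad \mathbb E\,V_p(x)V_p(x')=(x\cdot x')^p. \tag{1}$$

Here $\sigma>0$, $c_p\ge0$, $D<\infty$, and $h$ is a standard Gaussian vector. The $V_p$ are centred Gaussian polynomials, independent of each other and of $h$. Write $\xi'$ and $\xi''$ for the first two derivatives at $q=1$ of $\xi(q)=\sigma^2q+\sum c_pq^p$, and put

$$B=\frac{\xi''-\xi'}{\xi''+\xi'}.$$

Thus $B>0$ exactly when $\sigma^2<\sigma_c^2=\sum p(p-2)c_p$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of an $N\times N$ GOE matrix with off-diagonal variance one. By [10, 3], if $V\not\equiv0$ the mean number of stationary points of index $k$ is

$$2\sqrt{1-B}\,\Big(\frac{1+B}{1-B}\Big)^{N/2}\,\mathbb E\,e^{-B\lambda_{k+1}^2/4}. \tag{2}$$

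Let $\mathcal N_s$ and $\mathcal N_m$ count stationary points and minima. For fixed $B>0$ their means grow exponentially in $N$, at the rates $\operatorname{artanh}B$ and $\operatorname{artanh}B-B$.

The field $V_p$ varies on the length scale $p^{-1/2}$. We therefore define

$$a_j=\sum_{4^{j-1}<p\le4^j}p(p-1)c_p\quad(j\ge1),\qquad a=\max_ja_j. \tag{3}$$

The Kac–Rice criterion involves the sum $\sum a_j=\xi''$. Ours involves only the largest term.

**Theorem 1.** *There is an absolute constant $C$ such that every field (1) satisfies*

$$\mathbb P(\mathcal N_s>2)\le\frac{C\sqrt{aN\log N}}{\sigma}.$$

For $c_p=p^{-3}$ we have $1/4\le a\le\log4$, whereas $\sigma_c^2=\log D+O(1)$. This family shows that Theorem 1 can be improved by at most a factor of order $\sqrt{\log N}$.

**Theorem 2.** *Let $c_p=p^{-3}$ for $2\le p\le D$, and suppose that $B\ge b$ for a fixed $b\in(0,1)$.*

*(i) There are positive constants $N_0,\sigma_0,c$, depending only on $b$, such that for $N\ge N_0$ and $\sigma\ge\sigma_0$,*

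$$\mathbb P(\mathcal N_m\ge2)\ge c\min\big(1,\sqrt N/\sigma\big).$$

*(ii) If $\sigma\to\infty$ and $\sigma/\sqrt N\to0$, then $\mathbb P(\mathcal N_m\ge2)\to1$.*

In this family a prescribed value of $B$ corresponds to $\sigma^2=\frac{1-B}{1+B}\log D+O(1)$. The two theorems therefore give a transition that no mean count detects.

**Corollary.** *Fix $B\in(0,1)$. Let $c_p=p^{-3}$ for $2\le p\le D$, where $D=D_N\to\infty$, and choose $\sigma$ so that the field has parameter $B$. The mean number of stationary points of each index is given by (2), whatever $D$ is. As $N\to\infty$,*

$$\mathbb P(\mathcal N_s=2)\longrightarrow\begin{cases}1&\text{if }\log D/(N\log N)\to\infty,\\[2pt] 0&\text{if }\log D/N\to0.\end{cases}$$

For example, when $B=1/3$ these fields have exactly the mean counts of the pure 3-spin model in zero field. That model typically has exponentially many minima [18].

We use three standard facts about a continuous Gaussian process on a compact set [1, 14].

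- *Concentration:* the supremum exceeds its mean by $s$ with probability at most $e^{-s^2/2v}$, where $v$ is the largest variance.
- *Sudakov–Fernique:* if two processes have the same mean function and one has larger increment variances, then it has the larger expected supremum.
- *Dudley:* the expected supremum of a centred process is at most $C\int_0^\infty\sqrt{\log\mathcal C(s)}\,ds$, where $\mathcal C(s)$ is the covering number in the $L^2$ metric.

Throughout, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

## 2. The probability of a trivial landscape for isotropic Gaussian fields on a sphere

### 2.1 General formalism

We shall count only those stationary points from which the landscape increases along every ray. There is at most one such point, so their mean number is a probability.

Let $\Omega$ be either $\mathbb R^n$ or a closed ball centred at the origin. Let $0\le a_j\le a$ for $j\in\mathbb Z$, with finitely many $a_j$ nonzero. Let $U_j$ be independent smooth centred Gaussian fields on $\Omega$ with $O(n)$-invariant laws. We assume that $H_j=\nabla^2U_j(0)$ satisfies

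$$\mathbb E\,(H_j)_{ik}(H_j)_{lm}=a_j(\delta_{ik}\delta_{lm}+\delta_{il}\delta_{km}+\delta_{im}\delta_{kl}), \tag{4}$$

and that for all $y\in\Omega$ and all unit vectors $v_i$,

$$\|\partial_{v_1}\cdots\partial_{v_r}U_j(y)\|_2\le C_0\sqrt{a_j}\,2^{(r-2)j},\qquad r=1,2,3. \tag{5}$$

For $\mu>0$ put

$$\Phi(y)=\frac\mu2|y|^2+\sum_j\big(U_j(y)-\nabla U_j(0)\cdot y\big).$$

Let $\mathcal S$ be the event that $\nabla^2\Phi(0)$ is positive definite and $y\cdot\nabla\Phi(y)>0$ for all $y\in\Omega\setminus\{0\}$.

**Proposition.** *Under these assumptions, if $Y\in[0,1]$ is a random variable independent of $(H_j)$, then*

$$\mu^{-n}\,\mathbb E\big[Y\det\nabla^2\Phi(0)\,\mathbf 1_{\mathcal S}\big]\ge\mathbb EY-\frac{Cn\sqrt{a\log N}}{\mu}, \tag{6}$$

*where $C$ depends only on $C_0$.*

The proof occupies Sections 2.2 and 2.3. We first choose a small constant $\delta\le1/10$ and then a much smaller constant $\varepsilon$. Constants $C,c$ in the proof do not depend on $\varepsilon$. Set

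$$T_0=\frac n\mu,\qquad T=\frac{\varepsilon}{\sqrt{a\log N}}.$$

We prove (6) with error $5T_0/T$, so we may assume $T_0<T$. Note that $aT^2\le\varepsilon^2/\log2$.

### 2.2 Relation to a matrix Brownian motion

Put $t_j=\sum_{i\le j}a_i$, $t_\infty=\sum_ia_i$ and $A_j=\mu I+\sum_{i\le j}H_i$. Join the $A_j$ by Brownian bridges independent of everything else. This gives a Brownian motion $A(t)$ on $[0,t_\infty]$ with $A(0)=\mu I$ and $A(t_j)=A_j$. For symmetric $J$, the process $\operatorname{tr}(JA(t))$ has variance rate $2\operatorname{tr}J^2+(\operatorname{tr}J)^2$.

Write $G=A^{-1}$ and $G_j=A_j^{-1}$, and define

$$[H]_j=\|G_{j-1}^{1/2}HG_{j-1}^{1/2}\|+\|G_{j-1}\|\,\frac{|\operatorname{tr}H|}n.$$

Let $\tau$ be the first time $t$ at which one of the following holds:

- (a) $\operatorname{tr}G(t)=T$;
- (b) $t\in(t_{j-1},t_j]$ and $[A(t)-A_{j-1}]_j=\delta$.

Set $\tau=\infty$ if neither occurs. By (a), the matrix $A(t)$ is positive definite up to time $\tau$.

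**Two martingales.** The tensor in (4) is the fourth moment tensor of a standard Gaussian vector $g$. The generator of $A$ is therefore

$$F\longmapsto\tfrac12\,\mathbb E\,\partial_s^2F(A+s\,gg^T)\big|_{s=0}.$$

Every minor of a matrix is affine along a rank-one direction. Hence $\det A(t)$ and the trace of the adjugate of $A(t)$ are martingales.

Let $Z(t)=\mu^{-n}\det A(t\wedge\tau)$, and let $\mathbb Q$ be the probability measure with density $Z(t_\infty)$. The trace of the adjugate equals $\det A\cdot\operatorname{tr}G$. So under $\mathbb Q$ the process $\operatorname{tr}G(t\wedge\tau)$ is a martingale with values in $[0,T]$, started at $T_0$. Before $\tau$ its quadratic variation has rate $2\operatorname{tr}G^4+(\operatorname{tr}G^2)^2\ge3\|G\|^4$. Consequently

$$\mathbb Q(\text{stop by (a)})\le\frac{T_0}T,\qquad 3\,\mathbb E_{\mathbb Q}\int_0^{\tau\wedge t_\infty}\|G\|^4dt\le TT_0. \tag{7}$$

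If $\tau>t_j$, then $G(t)\ge G_{j-1}/(1+\delta)$ throughout $[t_{j-1},t_j]$. Since $(1+\delta)^4\le3$, we obtain

$$\mathbb E_{\mathbb Q}\,\Sigma\le TT_0,\qquad\text{where }\ \Sigma=\sum_ja_j\|G_{j-1}\|^4\,\mathbf 1\{\tau>t_j\}. \tag{8}$$

**Stopping by (b).** Condition on the past at time $t_{j-1}<\tau$, with $a_j>0$. By (4), the squared Frobenius norm of $G_{j-1}^{1/2}H_jG_{j-1}^{1/2}$ has mean

$$a_j\big(2\operatorname{tr}G_{j-1}^2+(\operatorname{tr}G_{j-1})^2\big)\le3aT^2.$$

Also $\operatorname{tr}H_j/n$ has variance at most $3a_j$. Thus $\mathbb E[H_j]_j\le2\sqrt{3a}\,T\le\delta/2$.

The quantity $[H_j]_j$ is a supremum of centred Gaussian variables with variances at most $12a_j\|G_{j-1}\|^2$. By Lévy's reflection inequality, taking the supremum over $t\in[t_{j-1},t_j]$ at most doubles its tail. Concentration therefore bounds the conditional $\mathbb P$-probability of (b) in this interval by $2\exp(-c/(a_j\|G_{j-1}\|^2))$.

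Before $\tau$ we have $dZ=Z\operatorname{tr}(G\,dA)$, so $Z(t_j)/Z(t_{j-1})$ has conditional second moment at most $e^{3aT^2}\le2$. By Cauchy–Schwarz and $e^{-1/s}\le2s^2$, the conditional $\mathbb Q$-probability of (b) in this interval is at most $Ca_j^2\|G_{j-1}\|^4$.

Now sum over those $j$ with $\tau>t_{j-1}$. At most one of them is missing from $\Sigma$, and only when $\tau<\infty$. By (7) and (8),

$$\mathbb Q(\tau<\infty)\le\frac{T_0}T+CaTT_0+Ca^2T^4\,\mathbb Q(\tau<\infty).$$

For small $\varepsilon$ this gives

$$\mathbb Q(\tau<\infty)\le4T_0/T. \tag{9}$$

The number of scales has played no role in this estimate.

On $\{\tau=\infty\}$ we have, for all $j,k$ and $y$,

$$|y^TH_jy|+|y|^2\frac{|\operatorname{tr}H_j|}n\le\delta\,y^TA_{j-1}y,\qquad A_j\le(10/9)^{|j-k|}A_k. \tag{10}$$

### 2.3 Excluding further stationary points

Put $X_j(y)=y\cdot(\nabla U_j(y)-\nabla U_j(0))$, so that $y\cdot\nabla\Phi=\mu|y|^2+\sum_jX_j$. Fix $k\in\mathbb Z$, let $R=2^{-k}$, and consider the shell $R/2\le|y|\le R$ in $\Omega$. By (5), on this shell

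$$\big\|X_j(y)-\mathbf 1_{j\le k}\,y^TH_jy\big\|_2\le C\sqrt{a_j}\,2^{-|j-k|}R^2. \tag{11}$$

**The part determined by the Hessians.** The conditional mean of $X_j(y)$ given $H_j$ is linear in $H_j$ and invariant under the orthogonal maps fixing $y$. It therefore has the form

$$\mathbb E[X_j(y)\mid H_j]=\alpha_j\,y^TH_jy+\beta_j\,|y|^2\operatorname{tr}H_j/n.$$

The two Gaussian variables on the right have variances at least $a_j|y|^4$. For $n\ge2$ their correlation is $\sqrt{(n+2)/3n}\le\sqrt{2/3}$. For $n=1$ we take $\beta_j=0$. Conditional expectation contracts $L^2$, so (11) gives, whenever $a_j>0$,

$$|\alpha_j-\mathbf 1_{j\le k}|+|\beta_j|\le C\,2^{-|j-k|},$$

with $C$ depending only on $C_0$. Combining this with (10) and fixing $\delta$ small enough, we find on $\{\tau=\infty\}$ that

$$y\cdot\nabla\Phi(y)\ge\tfrac12\,y^TA_ky+X(y),\qquad X=\sum_j\big(X_j-\mathbb E[X_j\mid H_j]\big). \tag{12}$$

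The centred Gaussian process $X$ is independent of $A(\cdot)$. Under $\mathbb Q$ it therefore keeps both its law and this independence.

**The remaining part.** By (11), on the shell

$$\operatorname{Var}X(y)\le C\tilde a_kR^4,\qquad\tilde a_k=\sum_ja_j4^{-|j-k|}\le2a.$$

Let $y,y'$ lie in the shell and put $s=|y-y'|$. By (5), the increment of $X_j-\mathbf 1_{j\le k}y^TH_jy$ between these points has $L^2$ norm at most

$$C\sqrt a\,2^jR^2s\quad(j\le k),\qquad C\sqrt a\,\big(2^{-j}s+R\min(s,2^{-j})\big)\quad(j>k).$$

Subtracting the conditional mean can only decrease these norms. Summing their squares gives

$$\|X(y)-X(y')\|_2^2\le CaR^2s^2\Big(1+\log\frac{2R}s\Big)\le CaR^2\Big(s^2\log N+\frac{Rs}N\Big).$$

For the last step, consider separately $s\ge R/N^2$ and $s<R/N^2$.

Thus the increments of $X$ are dominated by those of

$$C\sqrt a\,R\,\Big(\sqrt{\log N}\;g\cdot y+\sqrt{R/N}\;\mathcal L(y)\Big).$$

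Here $g$ is a standard Gaussian vector and $\mathcal L$ is an independent Lévy Brownian field, with increment variance $|y-y'|$. Dudley's bound gives $\mathbb E\sup_{|y|\le R}\mathcal L\le C\sqrt{nR}$.

Condition on a path of $A$ with $\tau=\infty$. Since $\sup_y(v\cdot y-\frac14y^TA_ky)=v^TG_kv$, Sudakov–Fernique yields, for small $\varepsilon$,

$$\mathbb E\sup_{\text{shell}}\Big(-X(y)-\tfrac14y^TA_ky\Big)\le CR^2\big(a\log N\operatorname{tr}G_k+\sqrt a\big)\le\frac{C\varepsilon R^2}T\le\frac{R^2}{32\|G_k\|}.$$

If $y\cdot\nabla\Phi\le0$ somewhere in the shell, then by (12) this supremum is at least $R^2/(16\|G_k\|)$. By concentration, that event has conditional probability at most

$$\exp\big(-c/(\tilde a_k\|G_k\|^2)\big)\le Ca\,\tilde a_k\|G_k\|^4.$$

By (10) and $(10/9)^4<4$, we have $\sum_k\tilde a_k\|G_k\|^4\le C\Sigma$. Hence (8) gives

$$\mathbb Q(\tau=\infty,\ \mathcal S^c)\le CaTT_0\le T_0/T.$$

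On $\{\tau=\infty\}$ the density of $\mathbb Q$ is $\mu^{-n}\det\nabla^2\Phi(0)$. Also $\mathbb E_{\mathbb Q}Y=\mathbb EY$. Together with (9), this shows that the left side of (6) is at least $\mathbb EY-5T_0/T$. ∎

### 2.4 The spherical spin glass in a random magnetic field

We now prove Theorem 1. We may assume $aN\le\sigma^2$. In this subsection $\nabla V$ and $\nabla^2V$ are the spherical gradient and Hessian. Let $V^{(j)}$ be the part of $V$ with $4^{j-1}<p\le4^j$. Let $b_j=\sum pc_p$ over the same range, so that $b_j\le4^{1-j}a_j$.

**Checking (4) and (5).** Near the north pole $e$ use the chart $x(y)=(y,\sqrt{1-|y|^2})$ on $\Omega=\{|y|\le1/2\}$. It covers the cap of angular radius $\pi/6$. Differentiating the covariance gives

$$\nabla^2V^{(j)}(e)=\sqrt{a_j}\,W_j-s_jI.$$

Here $W_j$ is an $n\times n$ GOE matrix, $s_j$ has variance $a_j+b_j$, and $\nabla V^{(j)}(e)$ has covariance $b_jI$. These three objects are independent.

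Enlarge the Gaussian space so that $s_j$ is the sum of independent variables $\rho_j$ and $s_j-\rho_j$, with variances $b_j$ and $a_j$. Define

$$U_j(y)=V^{(j)}(x(y))+\rho_j|y|^2/2.$$

Then (4) holds. With $\rho=\sum\rho_j$, the vector $(\nabla V(e),\rho)$ is independent of $(H_j)$, and each of its coordinates has variance $\sum b_j\le2a$.

The kernel $x(y)\cdot x(y')$ equals one on the diagonal, and its first derivatives vanish there. When its $p$-th power is differentiated $2r$ times on the diagonal, each factor of $p$ therefore uses at least two derivatives. So the $r$-th derivatives of $V_p(x(y))$ have variance at most $Cp^r$ for $r\le3$. This proves (5) with an absolute constant.

**One stationary point near $-h$.** Call a stationary point *good* if it lies within angle $\pi/12$ of $-h$ and no other stationary point lies within angle $\pi/6$ of it. There is at most one good point.

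A point $e$ is stationary exactly when $\sigma h=-\nabla V(e)-\lambda e$ for some real $\lambda$. For given $V$, the map $(e,\lambda)\mapsto h$ has Jacobian $\sigma^{-N}|\det(\lambda I+\nabla^2V(e))|$. The area formula and rotation invariance give

$$\mathbb P(\text{a good point exists})=\frac{|S|}{(2\pi\sigma^2)^{N/2}}\,\mathbb E\int e^{-\frac{\lambda^2+|\nabla V(e)|^2}{2\sigma^2}}\,\big|\det(\lambda I+\nabla^2V(e))\big|\,\mathbf 1\{e\text{ good}\}\,d\lambda. \tag{13}$$

Substitute $\lambda=\mu+\rho$ and keep only $\mu>0$. The matrix in (13) becomes $\nabla^2\Phi(0)$, and

$$f(x(y))=\Phi(y)-\lambda\big(\sqrt{1-|y|^2}+|y|^2/2\big).$$

The last term, with its sign, increases with $|y|$ when $\lambda>0$. If $|\rho|+|\nabla V(e)|\le\mu/5$, then $\lambda>0$ and the angle between $e$ and $-h$ has tangent at most $1/4<\tan(\pi/12)$. If $\mathcal S$ also holds, then $e$ is good.

Apply the Proposition with

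$$Y=\mathbf 1\{|\rho|+|\nabla V(e)|\le\mu/5\}\,\exp\Big(-\frac{2\mu|\rho|+\rho^2+|\nabla V(e)|^2}{2\sigma^2}\Big).$$

Markov's inequality gives $1-\mathbb EY\le C\sqrt{aN}/\mu+C(\mu\sqrt a+aN)/\sigma^2$. The remaining factor in (13), namely $|S|(2\pi\sigma^2)^{-N/2}\mu^ne^{-\mu^2/2\sigma^2}$, is the probability density of $\sigma|h|$. Since $\mathbb E|h|\le\sqrt N$ and $\mathbb E|h|^{-1}\le C/\sqrt N$, a good point exists with probability at least $1-C\sqrt{aN\log N}/\sigma$. The same argument for $-f$ treats the neighbourhood of $+h$.

**No stationary points elsewhere.** On the unit tangent bundle, the process $v\cdot\nabla V^{(j)}(x)$ has standard deviation at most $2^{1-j}\sqrt a$. By the derivative bounds above it is $C\sqrt a$-Lipschitz in $L^2$. Dudley's bound gives

$$\mathbb E\max|\nabla V|\le C\sum_{j\ge1}2^{-j}\sqrt{aNj}\le C\sqrt{aN}.$$

So $\max|\nabla V|\le\sigma|h|/4$, except with probability at most $C\sqrt a/\sigma$. In that case every stationary point lies within angle $\arcsin(1/4)<\pi/12$ of $h$ or of $-h$. If both good points exist, they are the only stationary points. This proves Theorem 1. ∎

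## 3. The probability of a second minimum

We now prove Theorem 2, so $c_p=p^{-3}$ and $B\ge b$. Log-concavity will show that $B>0$ forces other points to come close in energy to the ground state. We then show that such a near-tie is often separated from the ground state by a barrier.

### 3.1 The landscape seen from its global minimum

Put $c_1=\sigma^2$ and $V_1(x)=h\cdot x$. With $q=x\cdot e$ and $g_p=-V_p(e)$, Gaussian regression gives

$$f(x)-f(e)=\sum_{p=1}^D\sqrt{c_p}\,g_p(1-q^p)+f^\perp(x),$$

where $f^\perp$ is independent of the standard Gaussian vector $g=(g_p)$. Conditioning on $\nabla f(e)=0$ affects only $f^\perp$. Denote the conditioned law by $\mathbb P'$. Under it the Hessian at $e$ is

$$\mathsf H=\sqrt{\xi''}\,W+\zeta I,\qquad\zeta=\sum_pp\sqrt{c_p}\,g_p,$$

where $W$ is a GOE matrix independent of $g$.

Let $\det_+$ be the determinant on positive definite matrices and zero on all others. Define

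$$d\nu=\kappa\,{\det}_+(\mathsf H)\,d\mathbb P',\qquad\kappa=|S|(2\pi\xi')^{-n/2}.$$

By the Kac–Rice formula, obtained as in (13), integration against $\nu$ computes mean sums of rotation-invariant quantities over the minima of $f$. Almost surely $f$ is a Morse function, by Sard's theorem. Its global minimizer $x_*$ is almost surely unique, because $\min f$ is concave in $h$ and hence differentiable almost everywhere.

Write $u=1-q\in[0,2]$ and set

$$m(u)=\min_{x\cdot e=1-u}f(x)-f(e).$$

The restriction $\nu_0$ of $\nu$ to $\{m\ge0\}$ is a probability measure. It describes the field seen from $x_*$, and we write $\mathbb E_0$ for its expectation.

Suppose that $m(u_1)>m(u_2)$ for some $0<u_1<u_2$. Then the minimum of $f$ over the cap $\{u\ge u_1\}$ is attained off its boundary, and is a second local minimum. Hence

$$\mathbb P(\mathcal N_m=1)\le\Pi:=\nu_0(m\text{ is nondecreasing}). \tag{14}$$

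Identify a polynomial $\psi(u)=\sum_{p=1}^D\sqrt{c_p}\,\psi_p(1-q^p)$ with the vector $(\psi_p)$, and let $|\psi|_*$ be the Euclidean norm of this vector. Translating $g$ by $\psi$ adds $\psi(u)$ to $m(u)$ and $\psi'(0)I$ to $\mathsf H$. Therefore

$$F(\psi):=\log\Big(\kappa\,\mathbb E'\big[{\det}_+(\mathsf H+\psi'(0)I)\,\mathbf 1\{m+\psi\ge0\}\big]\Big)=\log\mathbb E_0\,e^{g\cdot\psi-|\psi|_*^2/2}.$$

The first integrand is jointly log-concave in $\psi$ and the finitely many coefficients of $f$. Marginals of log-concave functions are log-concave [15], so $F$ is concave. It vanishes at the origin, where its derivative is $\Lambda(\psi)=\mathbb E_0\,g\cdot\psi$. Concavity and Jensen's inequality give

$$\Lambda(\psi)-|\psi|_*^2/2\le F(\psi)\le\Lambda(\psi). \tag{15}$$

### 3.2 Points nearly degenerate with the ground state

**Lemma 1.** *Suppose that $N$ and $\sigma$ exceed constants depending only on $b$. Let $M\ge1$, $0<\eta\le1$ and $\gamma=\eta\sqrt N/\sigma$. Then*

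$$\nu_0\big(m(u)<\eta u\text{ for some }u\in[4M/D,\,2/M]\big)\ge1-e^{-b^2\gamma/4}-\frac{CM^2(1+\gamma)}{\sigma^2}.$$

*Proof.* The weights $w_p=p^2c_p/(\xi'+\xi'')$, $1\le p\le D$, sum to one. Define

$$\varphi(u)=u-\sum_pw_p\,\frac{1-q^p}p.$$

We have $0\le(1-q^p)/p\le u$ and $u-(1-q^p)/p\le(p-1)u^2/2$. Thus

$$0\le\varphi(u)\le\min(u,\,Du^2/\sigma^2),\qquad\varphi'(0)=0,\qquad\Lambda(\varphi)=\frac{\mathbb E_0g_1}\sigma-\frac{\mathbb E_0\zeta}{\xi'+\xi''}.$$

We estimate the two terms of $\Lambda(\varphi)$ in turn.

Put $\omega=\max V-\min V$. Since $\sum_{p\ge2}pc_p<1$, comparison with a linear field gives $\mathbb E\omega\le2\sqrt N$. Concentration gives $\mathbb E\omega^2\le CN$. At the global minimum $g_1=-h\cdot x_*$, and $f(x_*)\le f(-h/|h|)$ implies $|h|-\omega/\sigma\le g_1\le|h|$. Hence

$$\sqrt N\big(1-N^{-1/2}-2/\sigma\big)\le\mathbb E_0g_1\le\sqrt N. \tag{16}$$

Under $\mathbb P'$ the variable $z=\zeta/\sqrt{\xi''}$ is centred Gaussian with variance $2/(1+B)$. Multiplying its density by $e^{Bz^2/4}$ gives $\sqrt{1+B}$ times its density at $B=0$. At $B=0$ the mean number of minima is two, by (2). It follows that

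$$\int e^{Bz^2/4}\,d\nu=2\sqrt{1+B}\,(\xi''/\xi')^{n/2}\le2e^{N\operatorname{artanh}B}.$$

Since $\nu_0\le\nu$, Jensen's inequality gives $B\,\mathbb E_0z^2/4\le N\operatorname{artanh}B+1$. Now $\xi''/(\xi'+\xi'')^2=(1-B^2)/4\xi'$ and $\xi'\ge\sigma^2$. Using also $(1-B^2)\operatorname{artanh}(B)/B\le1-2B^2/3$, we obtain

$$\Big(\frac{\mathbb E_0\zeta}{\xi'+\xi''}\Big)^2\le\frac N{\sigma^2}\Big(1-\frac{2b^2}3+\frac1{Nb}\Big).$$

With (16), this shows that $\Lambda(\varphi)\ge b^2\sqrt N/4\sigma$ for large $N$ and $\sigma$. Because $\varphi'(0)=0$, inequality (15) yields

$$\nu_0(m\ge\eta\varphi)=e^{F(-\eta\varphi)}\le e^{-b^2\gamma/4}.$$

Outside this event, $m(u)<\eta\varphi(u)\le\eta u$ for some $u>0$. It remains to exclude very small and very large $u$.

If $u<4M/D$, then $m(u)<\eta'u$ with $\eta'=4M\eta/\sigma^2$. The polynomial $u$ corresponds to the vector $(1/\sigma,0,\dots,0)$. Since $\det_+$ is monotone, (15) and (16) give

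$$\nu_0(m\ge\eta'u)\ge e^{F(-\eta'u)}\ge1-\frac{\eta'\sqrt N}\sigma-\frac{\eta'^2}{2\sigma^2}\ge1-\frac{CM^2(1+\gamma)}{\sigma^2}.$$

If $u>2/M$, there is a point $x$ with $|x-x_*|^2=2u$ and $f(x)\le f(x_*)+2$. Comparison with $f(-h/|h|)$ shows that both $x$ and $x_*$ lie within squared distance $2(\omega+2)/(\sigma|h|)$ of $-h/|h|$. Thus $u\le4(\omega+2)/(\sigma|h|)$. The variables $\omega$ and $h$ are independent and $\mathbb E|h|^{-2}=1/(N-2)$, so this case has probability at most $CM^2/\sigma^2$. ∎

### 3.3 Creating a barrier

Fix an integer $k\ge1$ and disjoint closed intervals $I_1,\dots,I_k\subset(1,2]$ of positive length. The following lemma is proved in the Appendix.

**Lemma 2.** *There is $M=M(k)\ge1$ with the following property. For $M\le d\le D/M$ and $1\le i\le k$, there is a polynomial $\psi_{i,d}$ with $|\psi_{i,d}|_*\le M$ such that, for $0<u\le2$, the ratio $\psi_{i,d}(u)/u$*

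- *has modulus at most $1$;*
- *has modulus at most $1/10$ outside $I_i/d$;*
- *takes both a value $\ge9/10$ and a value $\le-9/10$ in $I_i/d$.*

Let $d$ range over the powers of two in $[M,D/M]$, and define

$$E_d=\big\{m\ge0,\ \ m(u)\le4\eta u\text{ on }[1/d,2/d],\ \ g_1\le\sqrt N+\sigma\big\}.$$

Suppose that $m$ is nondecreasing and $m(u_*)<\eta u_*$ for some $u_*\in[4M/D,2/M]$. The power of two with $2\le du_*<4$ lies in the allowed range. On $[1/d,2/d]$ we then have $m(u)\le m(u_*)<4\eta/d\le4\eta u$. Also $g_1\le|h|\le\sqrt N+\sigma$, except with probability $e^{-\sigma^2/2}$. Lemma 1 therefore gives

$$\sum_d\nu(E_d)\ge\Pi-e^{-b^2\gamma/4}-C_k(1+\gamma)/\sigma^2. \tag{17}$$

Translate $E_d$ by $\Delta=40\eta\,(u\pm\psi_{i,d})$. For either sign, the new profile $\tilde m=m+\Delta$ is nonnegative. It satisfies $\tilde m(u)\ge36\eta u$ outside $I_i/d$, and $\tilde m(u_1)\le8\eta u_1$ at some $u_1\in I_i/d$. This has two consequences.

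First, $\tilde m(1/d)\ge36\eta/d>16\eta/d\ge\tilde m(u_1)$, so $\tilde m$ is not nondecreasing.

Second, $\{u>0:\tilde m(u)\le8\eta u\}$ is a nonempty subset of $I_i/d$. These intervals are disjoint for distinct pairs $(i,d)$. So, for a fixed sign, the translated events are disjoint, and their total measure is at most $1-\Pi$.

Since $\Delta'(0)\ge0$, the translation does not decrease $\det_+\mathsf H$. Hence

$$\nu(E_d+\Delta)\ge\int_{E_d}e^{-g\cdot\Delta-|\Delta|_*^2/2}\,d\nu.$$

We have no bound on $g\cdot\psi_{i,d}$, but averaging over the two signs turns its contribution into a hyperbolic cosine, which is at least one. Moreover $|\Delta|_*\le40\eta(1+M)$, and $40\eta g_1/\sigma\le40\gamma+40\eta$ on $E_d$. Summing over $i$ and $d$ and using (17), we reach

$$1-\Pi\ \ge\ k\,e^{-40\gamma-C_k\eta}\Big(\Pi-e^{-b^2\gamma/4}-\frac{C_k(1+\gamma)}{\sigma^2}\Big). \tag{18}$$

For part (i) of Theorem 2, take $k=1$ and $\eta=\min(1,\sigma/\sqrt N)$. Then $\gamma=\min(1,\sqrt N/\sigma)\ge1/\sigma$. Rearranging (18) gives

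$$1-\Pi\ge c\big(1-e^{-b^2\gamma/4}-2C_1\sigma^{-2}\big),$$

which is at least $c(b)\gamma$ once $\sigma\ge\sigma_0(b)$.

For part (ii), fix $\gamma$ and $k$, so that $\eta=\gamma\sigma/\sqrt N\to0$. Then (18) gives

$$\limsup\Pi\le e^{-b^2\gamma/4}+e^{40\gamma}/k.$$

Let $k\to\infty$ and then $\gamma\to\infty$. In view of (14), both parts are proved. ∎

## 4. A stationary Gaussian landscape with confinement

The second model of [10] is $\mathcal H(x)=\mu|x|^2/2+V(x)$ on $\mathbb R^n$, where $n=N-1$, $\mu>0$, and $V$ is a centred Gaussian field with

$$\mathbb E\,V(x)V(x')=\int e^{ik\cdot(x-x')}\,d\varrho(k).$$

Assume that $\varrho$ is a finite nonzero $O(n)$-invariant measure with compact support in $\mathbb R^n\setminus\{0\}$. Put

$$a_j=\int_{4^{j-1}<|k|^2/n\le4^j}\frac{|k|^4}{n(n+2)}\,d\varrho(k),\qquad a=\max_{j\in\mathbb Z}a_j,\qquad\mu_c^2=N\sum_ja_j.$$

The mean counts depend only on $N$ and $\mu/\mu_c$. They are exponentially large for fixed $\mu/\mu_c<1$ [9, 10].

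**Theorem 3.** *Under these assumptions, $\mathcal H$ has exactly one stationary point with probability at least $1-CN\sqrt{a\log N}/\mu$, where $C$ is absolute.*

*Proof.* Let $U_j$ be the independent components of $V$ carried by these spectral shells. Isotropy gives (4). For a unit vector $v$ and $r\le3$, the angular average of $(k\cdot v)^{2r}$ is at most $15(|k|^2/n)^r$. With Hölder's inequality this gives (5) on $\Omega=\mathbb R^n$.

At a stationary point $x$, the function $y\mapsto\mathcal H(x+y)$ differs by a constant from the function $\Phi$ built from $V(x+\cdot)$. If $\mathcal S$ holds for this translate, then $x$ is the only stationary point. Let $\phi$ be the density of $\nabla V(0)$. By the Kac–Rice formula and stationarity, the mean number of such points is

$$\int\phi(-\mu x)\,\mathbb E\big[\det\nabla^2\Phi(0)\,\mathbf 1_{\mathcal S}\,\big|\,\nabla V(0)=-\mu x\big]\,dx=\mu^{-n}\,\mathbb E\big[\det\nabla^2\Phi(0)\,\mathbf 1_{\mathcal S}\big].$$

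Apply the Proposition with $Y=1$. ∎

If the spectrum consists of $L$ shells with equal $a_j$, the failure probability is at most $C(\mu_c/\mu)\sqrt{N\log N/L}$. For any fixed $\mu/\mu_c>0$, the landscape is therefore typically trivial when $L\gg N\log N$.

## 5. Discussion and Conclusions

The formulae of [10] are exact for every mixture, but they cannot be strengthened to a lower bound on typical counts in terms of $N$ and $B$ alone. Besides the total variance of the Hessian, the way this variance is shared among length scales matters.

The proof explains why the relevant number of scales is about $N$. Along the scales, the determinant in the Kac–Rice formula repels the Hessian at the minimum from singular matrices. By (7), its lowest eigenvalue rarely falls much below $\mu/N$. A single scale changes that eigenvalue by about $\sqrt a$. New stationary points can thus be expected only when $\sqrt a\gtrsim\mu/N$. On the sphere $\mu\approx\sigma\sqrt N$, and this condition reads $\sigma\lesssim\sqrt{aN}$.

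Three questions remain open here.

- We expect that the factor $\sqrt{\log N}$ in Theorem 1 can be removed. It enters only through the test along straight rays in Section 2.3.
- Theorem 2 produces a second minimum, but does not estimate the typical number of minima.
- Our lower bound concerns the weights $p^{-3}$. We do not know whether a less regular mixture of degree $e^{o(N)}$ can be typically trivial at fixed $B>0$.

## Appendix: Polynomials oscillating at a prescribed scale

We prove Lemma 2. Choose a continuous function $\Theta_i$, supported in $I_i$, with maximum $19/20$ and minimum $-19/20$.

Put $e_r(s)=(1-e^{-rs})/(rs)$, with $e_r(0)=1$. The functions $e_1,e_2,\dots$ span a dense subspace of $C_0[0,\infty)$. Indeed, a finite signed measure that annihilates them also annihilates $e^{-rs}e_1(s)$ for $r=0,1,2,\dots$. It then vanishes by the Weierstrass theorem in the variable $e^{-s}$. So some finite sum $\sum_r\beta_re_r$ lies uniformly within $1/60$ of $\Theta_i$.

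For small $\epsilon>0$, let $J_r$ be the set of integers in $[rd,(r+\epsilon)d]$, and define

$$\psi_{i,d}(u)=\sum_r\frac{\beta_r}{|J_r|}\sum_{p\in J_r}\frac{1-(1-u)^p}p.$$

The map $r\mapsto e_r$ is continuous in the uniform norm on $r>0$. Moreover, for $p\ge2$ and $0<u\le2$,

$$\Big|\frac{1-(1-u)^p}{pu}-e_{p/d}(du)\Big|=\frac{|e^{-pu}-(1-u)^p|}{pu}\le\frac2p.$$

This is clear for $u\ge1$. For $u<1$ it follows from $|e^{-pu}-(1-u)^p|\le\frac12pu^2e^{-(p-1)u}$.

Fix $\epsilon$ small and then take $d$ large. The ratio $\psi_{i,d}(u)/u$ is then uniformly within $1/20$ of $\Theta_i(du)$, which gives its three required properties. The degree of $\psi_{i,d}$ is at most $C_kd$, hence at most $D$ when $d\le D/M$ and $M$ is large.

Finally, since $c_p=p^{-3}$, the average over $J_r$ has squared norm

$$\sum_{p\in J_r}\frac{1}{c_p\,p^2|J_r|^2}=\frac1{|J_r|^2}\sum_{p\in J_r}p\le\frac{Cr}\epsilon.$$

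This bound does not depend on $d$, so $|\psi_{i,d}|_*\le M$ for $M$ large enough. ∎
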